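# The Sample Cost of Consistent Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy temporal difference learning recovers the on-policy fixed point when its updates are weighted by the ratio of the two stationary distributions. The COP-TD algorithm of Hallak and Mannor (2017) learns this ratio from a single trajectory, using a separate set of features. We ask how fast any algorithm can do so when those features are correct. Let the target and behavior policies mix within $\tau_\pi$ and $\tau_\mu\le\tau_\pi$ steps. We prove that accuracy $\epsilon$ requires $\tilde\Omega(\tau_\pi^2\sqrt{\tau_\mu}/\epsilon^2)$ samples, even if the ratio is known to be one of two given bounded functions. An on-line procedure built from COP-TD errors matches this bound up to logarithms. When both policies mix within $\tau$ steps, the cost of consistency is therefore $\tau^{5/2}/\epsilon^2$, whereas on-policy evaluation costs $\tau/\epsilon^2$.

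## 1 Introduction

Off-policy evaluation (OPE) estimates the performance of a target policy from data collected by a behavior policy. Under function approximation, the limit of temporal difference (TD) learning depends on which states are visited, so correcting the action probabilities is not enough. Hallak and Mannor (2017) call an algorithm *consistent* if it has the same limit as on-policy TD. Their algorithm, COP-TD($\lambda,\beta$), pursues this limit by learning the covariate shift ratio $\rho_d=d_\pi/d_\mu$.

Their analysis is asymptotic, and it leaves open what is gained from a correct set of ratio features. Suppose both policies mix within $\tau$ steps. An on-policy average reaches accuracy $\epsilon$ after $O(\tau/\epsilon^2)$ steps, and so does an off-policy average weighted by the true $\rho_d$. One might hope for a similar guarantee when $\rho_d$ lies in a small known class. We show the following:

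1. With just two candidates for $\rho_d$, every algorithm needs $\Omega\big(\tau_\pi^2\sqrt{\tau_\mu}/(\epsilon^2\log^3\tau_\mu)\big)$ samples on some finite two-action problem (Theorem 1).
2. This is the correct order up to logarithms. It is attained on-line, using an eligibility trace of COP-TD errors (Theorem 2).

The usual reduction from a trajectory to independent samples loses a factor of $\tau_\mu$. Together, the two theorems show that the square root of this factor is necessary and the rest can be avoided.

## 2 Notations and Background

We consider a finite Markov decision process (MDP) with rewards in $[0,1]$. The learner observes $n$ transitions $(s_t,a_t,r_t,s_{t+1})$, $0\le t<n$, of one trajectory generated by the behavior policy $\mu$. It knows $\mu$ and the target policy $\pi$. The induced kernels are $P_\mu,P_\pi$, their stationary distributions are $d_\mu,d_\pi$, and
$$\rho_t=\frac{\pi(a_t|s_t)}{\mu(a_t|s_t)},\qquad \rho_d(s)=\frac{d_\pi(s)}{d_\mu(s)}.$$
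The mixing time of a kernel $P$ is the least $t$ for which $\mathrm{TV}(P^t(s,\cdot),P^t(s',\cdot))\le1/2$ for all $s,s'$. The letters $c,C$ denote positive absolute constants that may change between lines.

Let $J$ be the expected reward of $\pi$ under $d_\pi$. With discount factor $\gamma$ and the single value feature $\phi\equiv1$, the on-policy TD fixed point is $J/(1-\gamma)$. Estimating $J$ is thus the simplest case of consistent OPE.

We make four assumptions:

1. Both chains are ergodic, with mixing times at most the integers $\tau_\pi$ and $\tau_\mu$.
2. The first state is drawn from $d_\mu$.
3. $\pi(a|s)\le4\mu(a|s)$ for all $s,a$.
4. The learner is given a finite set $\mathcal W$ of functions from states to $[1/2,2]$, and $\rho_d\in\mathcal W$.

Assumptions 1–3 are quantitative forms of those made by Hallak and Mannor. Assumption 4 says that the ratio model is correct. The number of states is unrestricted, and nothing is assumed about the value function.

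The one-step COP-TD error of a candidate $w$ is $\delta_t^w=\rho_tw(s_t)-w(s_{t+1})$. Stationarity gives $\mathbb E[\rho_t\rho_d(s_t)\mid s_{t+1}]=\rho_d(s_{t+1})$, the one-step case of their Lemma 2. By the Markov property,
$$\mathbb E\big[\delta_t^{\rho_d}\mid s_{t+1},a_{t+1},s_{t+2},\dots\big]=0.\tag{1}$$
The errors of the true ratio are therefore martingale differences in reversed time.

## 3 Previous Work

One family of related results concerns algorithms for learning the ratio. Gelada and Bellemare (2019) introduced a discounted version of COP-TD. Liu et al. (2018), Uehara et al. (2020), Zhang et al. (2020) and Wen et al. (2020) fit the ratio to its balance equations. Kallus and Uehara (2022) obtain efficient estimates when a value function can also be learned. Closest to Assumption 4 is the work of van der Laan and Kallus (2026). They show that realizability of the discounted ratio suffices for evaluation from one-step transitions, and they also treat an undiscounted analogue.

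A second family consists of lower bounds. Foster et al. (2022) and Jia et al. (2024) assume a realizable *value* class, and Amortila et al. (2023) study a misspecified one. We know of no published bound that determines the joint dependence on the two mixing times under a realizable stationary ratio.

Our proofs borrow several devices. Hiding a latent state inside a large random state space follows Foster et al. and Jia et al., and the latter also use delays to make trajectories uninformative. The quadratic speedup of mixing by momentum is due to Diaconis et al. (2000) and Chen et al. (1999). Our move is a leapfrog step with momentum reversal, as in Horowitz (1991). Summing autoregressions to produce long memory is classical (Granger, 1980). The upper bound uses selection by pairwise tests (Birgé, 1983) and a forward–backward martingale decomposition in the manner of Lyons and Zheng (1988).

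## 4 Motivation

This section explains the exponents heuristically and is not used in the proofs.

Let the state contain a position $x\in[0,1]$, and let $\rho_d$ be either constant or proportional to $e^{\alpha x}$. Each step moves $x$ by about $1/L$. If the target policy preserves a hidden velocity, it crosses the interval and mixes in about $L$ steps. The behavior policy keeps erasing that velocity, so the learner sees only isolated steps. Their mean velocity differs between the two hypotheses by about $\kappa=\alpha/L$, and each step carries information $\kappa^2$.

Now add to the velocity a hidden wind of amplitude $\eta$ that persists for $T$ steps. The wind masks the difference in means and reduces its information rate to $\kappa^2/(\eta^2T)$.

A strong wind cannot be added freely. For $e^{\alpha x}$ to remain the stationary ratio, the actions must push on the wind, with a force proportional to $\kappa\eta$. These pushes leak information at a rate of at least about $\kappa^2\eta^2$. The two rates balance at $\eta^2=T^{-1/2}$, where both equal $\alpha^2/(L^2\sqrt T)$.

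A wind with a single time scale leaks more than this, because an abrupt push stands out against a slowly varying signal. We therefore use one component for each of the time scales $1,2,4,\dots,T$. The effect of a push then splits into pieces, each resembling the ordinary noise of one component.

## 5 The Lower Bound

We first construct a continuous process with hidden coordinates. Lemma 4 turns it into a finite, fully observed MDP.

Fix integers $m$ and $L\ge T=2^m$, and a number $\alpha\in[0,1/240]$. Set
$$\kappa=\alpha/L,\qquad \eta=T^{-1/4}m^{-3/4},\qquad \lambda_i=1-2^{-i},\qquad g=(1,\eta,\dots,\eta)\in\mathbb R^{m+2}.$$
We take $m$ larger than an absolute constant, so that $\eta\sqrt{m+1}\le1/80$ and hence $|g|^2\le2$.

A *particle* $z=(x,p)$ has position $x\in[0,1]$ and momentum $p=(v,u_0,\dots,u_m)$. Its velocity is $\langle g,p\rangle=v+\omega$, where $\omega=\eta\sum_iu_i$ is the wind. Let $\nu$ be the law under which $x$ is uniform and $p$ is an independent standard Gaussian vector. Let $w_\alpha(z)=e^{\alpha x}/\int_0^1e^{\alpha x'}dx'$.

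For $\sigma=\pm1$, put $y=\langle g,p\rangle+\sigma\kappa|g|^2/2$ and define
$$F_\sigma(x,p)=\begin{cases}(x+\sigma y/L,\ \ p+\sigma\kappa g)&\text{if }x+\sigma y/L\in[0,1],\\[2pt] (x,\ \ p+\sigma\kappa g-2yg/|g|^2)&\text{otherwise.}\end{cases}\tag{2}$$
We call the term $\sigma\kappa g$ a *push* and the second case a *bounce*. Let $h(z)=w_\alpha(z)/w_\alpha(F_{-1}z)$, so $h\le e^\alpha$.

The state consists of $z$ and a clock $j\in\{0,\dots,m\}$. There are two actions, *follow* and *disturb*. The target policy always follows, and the behavior policy follows with probability $1/4$.

If $j>0$, the process is in a *waiting period* and the clock decreases by one. Follow leaves $z$ unchanged. Disturb redraws $x$ uniformly and $v$ from $N(0,1)$.

If $j=0$, nothing changes with probability $1-1/m$. Otherwise the clock is set to $m$ and a *round* takes place:

1. Follow applies $F_{+1}$. Disturb applies $F_{-1}$ with probability $h(z)/3$ and otherwise leaves $z$ unchanged.
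2. Each $u_i$ is replaced by $\lambda_iu_i+\sqrt{1-\lambda_i^2}\,\xi_i$, with fresh standard Gaussians $\xi_i$.
3. With probability $1/T$, all the $u_i$ are redrawn from $N(0,1)$ (a *refresh*). On a sub-event of probability $1/L$, so is $v$ (a *full refresh*).

The clock evolves autonomously, and we denote its stationary law by $Q$.

**Lemma 1.** *The laws $Q\times\nu$ and $Q\times w_\alpha\nu$ are stationary for the behavior and target policies, respectively.*

**Lemma 2.** *The target chain has mixing time at most $CmL$, and the behavior chain has mixing time at most $CmT$.*

The next lemma is the main step.

**Lemma 3.** *Let $O_\alpha$ be the law of the clocks, positions and actions along $n$ stationary behavior transitions. Then*
$$\mathrm{TV}(O_\alpha,O_0)^2\le C\alpha^2\Big(1+\frac{n\sqrt m}{L^2\sqrt T}\Big).\tag{3}$$

**Lemma 4.** *Suppose that $\alpha>0$ and the right side of (3) is at most $1/100$. Then there are two finite families of finite MDPs with the following properties.*

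- *All members share the states, actions, policies, reward function and a set $\mathcal W$ of size two.*
- *They satisfy Assumptions 1–4, with mixing times at most $C_1mL$ and $C_1mT$ for an absolute constant $C_1$.*
- *$J$ is constant on each family and differs between them by at least $\alpha/14$.*
- *The laws of $n$ transitions, averaged over each family, are within $1/4$ in total variation.*

**Theorem 1.** *There are constants $c,\tau_0>0$ such that the following holds for all $\tau_\pi\ge\tau_\mu\ge\tau_0$ and $n\ge1$. For every estimator $\hat J$, there is a finite two-action MDP satisfying Assumptions 1–4 with $|\mathcal W|=2$ on which, with probability at least $3/8$,*
$$|\hat J-J|\ge c\,\min\Big\{1,\ \frac{\tau_\pi\,\tau_\mu^{1/4}}{\sqrt{n\log^3\tau_\mu}}\Big\}.$$

All proofs appear in the appendix.

### 5.1 Relation to COP-TD($\lambda,\beta$)

Use the two members of $\mathcal W$ as the ratio features, and $\phi\equiv1$ as the value feature. The ratio features are nonnegative and represent $\rho_d$ exactly, which is the most favorable case for COP-TD with function approximation. Theorem 1, divided by $1-\gamma$, bounds from below the worst-case distance to the on-policy fixed point.

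The estimator may use unlimited memory and computation, so no choice of $\lambda$, $\beta$ or step sizes avoids the bound. Neither do variance-weighted products or Log-COP-TD, the two refinements that Hallak and Mannor propose. The number of states in the hard instance grows with $n$. The theorem thus concerns guarantees that do not depend on the size of the state space, which is the purpose of ratio features.

## 6 The Trace Approach for Handling Slow Mixing

To match the lower bound, an algorithm must use both sources of information described in Section 4. For an ordered pair $(w,\tilde w)$ of candidates, put $q=w/(w+\tilde w)$ and
$$X_t=q(s_{t+1})\,\delta_t^{\tilde w}-(1-q(s_{t+1}))\,\delta_t^w,\qquad M_t=q(s_{t+1})\,\delta_t^{\tilde w}+(1-q(s_{t+1}))\,\delta_t^w.$$
The sum of the $X_t$ measures the drift. Their correlation with earlier values of $M_t$ measures the pushes. Slow fluctuations of $X_t$ make the first measurement noisy, but they make the second one large.

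**Algorithm 1** (input: $\mathcal W$, $n$, $\tau_\mu$ and a failure probability $\zeta\in(0,1)$).

1. Set $\Lambda=\lceil C_0\log(2n|\mathcal W|/\zeta)\rceil$ for a large absolute constant $C_0$. Set $b=\tau_\mu\Lambda$ and $\beta=b/(b+1)$.
2. For each pair $(w,\tilde w)$, initialize a trace $e=0$ and a score $Z(w,\tilde w)=0$.
3. After each transition, update every pair by
$$Z\leftarrow Z+X_t\Big(1+\frac{e}{64\sqrt b}\Big),\qquad\text{then}\qquad e\leftarrow\beta(e+M_t).$$
4. Select $\hat w\in\arg\max_w\min_{\tilde w}Z(w,\tilde w)$.
5. Return $\hat J=\sum_t\hat w(s_t)\rho_tr_t\big/\sum_t\hat w(s_t)$, using running sums kept for each candidate.

The algorithm stores $O(|\mathcal W|^2)$ numbers and does not need to know $\tau_\pi$. Exchanging the candidates negates $X_t$ and preserves $M_t$, so $Z(\tilde w,w)=-Z(w,\tilde w)$.

**Lemma 5.** *Let $b\le n$, $w=\rho_d$ and $\tilde w\in\mathcal W$. With probability at least $1-Cn^22^{-\Lambda}$,*
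$$Z(w,\tilde w)\ge\frac1{256}\sum_tX_t^2-C\sqrt b\,\Lambda^{3/2}.$$

The deviation term grows as $\sqrt b$, where a direct blocking argument would give $b$.

**Theorem 2.** *Under Assumptions 1–4 with $\tau_\mu\le\tau_\pi^2$, with probability at least $1-\zeta$,*
$$\Big\|\frac{\hat w}{\mathbb E_{d_\mu}\hat w}-\rho_d\Big\|_{L^1(d_\mu)}+|\hat J-J|\le C\,\frac{\tau_\pi\,\tau_\mu^{1/4}}{\sqrt n}\,\log\frac{2n|\mathcal W|}{\zeta}.$$

The proof applies with any bounded function of a transition in place of $r_t$. For bounded value features, it therefore estimates each entry of the linear system defining the on-policy TD fixed point at the same rate. Solving the two theorems for $n$ gives the following.

**Corollary 1.** *Let $|\mathcal W|=2$, $\tau_0\le\tau_\mu\le\tau_\pi$ and $\epsilon\le c$. The least trajectory length $n^*$ that allows error at most $\epsilon$ in $J$, with probability $2/3$ on every instance, satisfies*
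$$c\,\frac{\tau_\pi^2\sqrt{\tau_\mu}}{\epsilon^2\log^3\tau_\mu}\ \le\ n^*\ \le\ C\,\frac{\tau_\pi^2\sqrt{\tau_\mu}}{\epsilon^2}\log^2\frac{\tau_\pi}{\epsilon}.$$

## 7 Conclusion

A correct model of the covariate shift ratio makes consistent OPE possible with a sample size independent of the number of states. It does not give the on-policy rate. When both policies mix within $\tau$ steps, passing from one candidate ratio to two raises the cost from $\tau/\epsilon^2$ to $\tau^{5/2}/\epsilon^2$, up to logarithms.

We have not determined the logarithmic factors, the best dependence on $|\mathcal W|$, or the exact order when $\tau_\mu>\tau_\pi$. It also remains open whether a stochastic gradient update over linear features can attain the rate of Algorithm 1.

## References

- Amortila, P., Jiang, N., and Szepesvári, C. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.
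- Birgé, L. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 1983.
- Chen, F., Lovász, L., and Pak, I. Lifting Markov chains to speed up mixing. *STOC*, 1999.
- Diaconis, P., Holmes, S., and Neal, R. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.* 10, 2000.
- Foster, D., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- Gelada, C. and Bellemare, M. Off-policy deep reinforcement learning by bootstrapping the covariate shift. *AAAI*, 2019.
- Granger, C. Long memory relationships and the aggregation of dynamic models. *J. Econometrics* 14, 1980.
- Hallak, A. and Mannor, S. Consistent on-line off-policy evaluation. *ICML*, 2017.
- Horowitz, A. A generalized guided Monte Carlo algorithm. *Phys. Lett. B* 268, 1991.
- Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.
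- Kallus, N. and Uehara, M. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*, 2022.
- Liu, Q., Li, L., Tang, Z., and Zhou, D. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.
- Lyons, T. and Zheng, W. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.
- Uehara, M., Huang, J., and Jiang, N. Minimax weight and Q-function learning for off-policy evaluation. *ICML*, 2020.
- van der Laan, L. and Kallus, N. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.
- Wen, J., Dai, B., Li, L., and Schuurmans, D. Batch stationary distribution estimation. *ICML*, 2020.
- Zhang, R., Dai, B., Li, L., and Schuurmans, D. GenDICE: Generalized offline estimation of stationary values. *ICLR*, 2020.

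## 8 Appendix

| Symbol | Meaning |
|---|---|
| $L,\ T=2^m$ | Time scales of the target and behavior chains, in rounds |
| $x,\ v,\ \omega$ | Position, persistent velocity and wind |
| $\eta,\ \lambda_i$ | Amplitude and decay factors of the wind components |
| $\alpha,\ \kappa=\alpha/L$ | Slope of the log-ratio and size of a push |
| $\delta_t^w$ | COP-TD error of the candidate $w$ |
| $b,\ \Lambda$ | Trace length and logarithmic factor in Algorithm 1 |

### 8.1 Proof of Lemma 1

Let $H$ be the first branch of $F_{+1}$, regarded as a map on $\mathbb R\times\mathbb R^{m+2}$. It preserves volume. It increases both $\alpha x$ and $|p|^2/2$ by $\kappa y$, so it preserves the density $e^{\alpha x-|p|^2/2}$. So does the reflection $R(x,p)=(x,\,p-2\langle g,p\rangle g/|g|^2)$.

Substitution in (2) shows that both bounce branches equal $R$, and that the first branch of $F_{-1}$ is $H^{-1}=RHR$. Let $\Omega=[0,1]\times\mathbb R^{m+2}$ and $A=\Omega\cap H^{-1}\Omega$. Since $R\Omega=\Omega$, we have $HA=RA$. Thus $F_{+1}$ maps $A$ onto $RA$ by $H$, and maps $\Omega\setminus A$ onto $\Omega\setminus RA$ by $R$. It is a bijection of $\Omega$ that preserves $w_\alpha\nu$, and its inverse is $F_{-1}$.

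It follows that the image of $\nu$ under $F_{+1}$ is $h\nu$, and the image of $h\nu$ under $F_{-1}$ is $\nu$. After step 1 of a behavior round started from $\nu$, the density with respect to $\nu$ is therefore
$$\tfrac14h+\tfrac34\big(1-\tfrac h3+\tfrac13\big)=1.$$
Steps 2 and 3 preserve both $\nu$ and $w_\alpha\nu$. A waiting step preserves $\nu$ under either action, and leaves $z$ unchanged under follow. Hence, conditionally on the entire clock path, the behavior preserves $\nu$ and the target preserves $w_\alpha\nu$. ∎

### 8.2 Proof of Lemma 2

**Motion between two full refreshes.** Run the target policy from position $x_0$ with standard Gaussian momentum. Condition on the next full refresh occurring at the end of round $k$, where $L\le k\le3L$. We claim that the law of the position $x_k$ dominates $c$ times Lebesgue measure on $[1/3,2/3]$.

First ignore the walls, using $H$ in place of $F_{+1}$. In round $t\le k$ we have $y_t=v+\omega_t^\circ+\kappa f_t$. Here $v$ is the initial value of that coordinate, $\omega^\circ$ is the wind with the pushes removed, and $0\le f_t\le|g|^2t\le6L$. Both $\omega^\circ$ and $f$ are independent of $v$.

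The sequence $\omega^\circ$ is stationary, with $\mathbb E|\omega_t^\circ|\le1/80$. By the maximal ergodic inequality, with probability at least $1/2$ all running averages of $|\omega^\circ_t|$ are at most $1/40$. Also $\kappa f_t\le6\alpha\le1/40$. On this event,
$$x_t=x_0+tv/L+D_t,\qquad |D_t|\le t/(20L),$$
with $D$ independent of $v$.

For $x'\in[1/3,2/3]$, the value $v=(L/k)(x'-x_0-D_k)$ gives $x_k=x'$ and satisfies $|v|\le1$. With this $v$, the point $x_t$ differs from $x_0+(t/k)(x'-x_0)$ by at most $t/(10L)<t/(3k)$. The latter point is at distance at least $t/(3k)$ from both walls, so no bounce occurs. The Gaussian density is bounded below on $[-1,1]$ and $dv/dx'\ge1/3$, which proves the claim.

**Target rounds.** Let $K$ be the kernel of one target round, and let $\nu_0$ be the restriction of $\nu$ to $x\in[1/3,2/3]$. For $t_1\le L$ and $2L<t_2\le3L$, the first two full refreshes occur in rounds $t_1$ and $t_2$ with probability at least $c/L^2$. These events are disjoint, so the claim gives, for every $z$,
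$$K^{3L}(z,\cdot)\ge\frac cL\sum_{t_2=2L+1}^{3L}\nu_0K^{3L-t_2}.$$
The right side does not depend on $z$ and has mass bounded below by a constant. After $CL$ rounds, the particle is therefore within $1/12$ of $w_\alpha\nu$ in total variation.

**Behavior rounds.** With probability $3/(4T)$, a round ends in a refresh and the next action is disturb. The particle then has law $\nu$, independently of the past. Given the clock path, it keeps this law by the proof of Lemma 1. After $CT$ rounds it is within $1/12$ of $\nu$.

**The clock.** From any start, the clock equals $0$ after $m$ steps with probability at least $(1-1/m)^m\ge1/4$. It is thus within $1/12$ of $Q$ after $Cm$ steps. The expected time to complete $k$ rounds is at most $2mk$, so they are complete by time $24mk$ with probability at least $11/12$.

Adding the three errors, each chain is within $1/4$ of stationarity at the stated time, from every start. ∎

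### 8.3 Proof of Lemma 3

Extend the trajectory to the end of its last waiting period, and condition throughout on the clock path. There are $n'\le n/m+1$ rounds, which we index by $t$. By the proof of Lemma 1, the particle has law $\nu$ at the start of each round.

The *skeleton* consists of the actions and the refresh indicators. Its law does not depend on $\alpha$. Call a round *regular* if the waiting periods before and after it both contain a disturb. For the first round, only the period after it is required to contain one. Each round is irregular with probability at most $2\cdot4^{-m}$. Let $\sigma_t=\pm1$ if round $t$ applies $F_{\pm1}$, and $\sigma_t=0$ if it applies neither.

**Step 1: a simpler process.** Modify the process in two ways:

- Replace the probability $h(z)/3$ by $1/3$.
- In a regular round with $\sigma_t=-1$, add $\kappa$ to $v$ just before applying $F_{-1}$.

Let $\tilde O_\alpha$ be the resulting law of the clocks, positions and actions. Note that $\tilde O_0=O_0$.

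We compare the two processes through a common record. It contains the skeleton, all positions, and the triple $(u,\sigma_t,v)$ for each round, where $v$ includes the added $\kappa$ if there is one. We omit $v$ in regular rounds with $\sigma_t=0$. An omitted value has no later influence, because it is redrawn before the next round.

In the chain rule for the KL divergence of the records, only rounds with action disturb contribute. We bound each contribution by a $\chi^2$ divergence.

In an irregular round we compare Bernoulli laws with means $h/3$ and $1/3$. Their $\chi^2$ divergence is $(h-1)^2/2\le C\kappa^2y^2$. Since $\mathbb Ey^4\le C$, Cauchy–Schwarz bounds the expected contribution by $C\kappa^22^{-m}$.

In a regular round, $v$ is a fresh standard Gaussian given $(x,u)$ and the earlier record. Let $\varphi$ be its density. The outcome $(\sigma_t=-1,v)$ has density $\varphi(v)h/3$ in the original process and $\varphi(v-\kappa)/3$ in the modified one. The remaining mass is on the single outcome $\sigma_t=0$. With $\Gamma=h\varphi(v)/\varphi(v-\kappa)$, the $\chi^2$ divergence is
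$$\tfrac13\mathbb E(\Gamma-1)^2+\tfrac16\big(\mathbb E(\Gamma-1)\big)^2\le\tfrac12\mathbb E(\Gamma-1)^2,\qquad v\sim N(\kappa,1).$$
This is a nonnegative function of $(x,u)$, so we may drop the indicator of regularity and average it under $\nu$. There are two cases.

- Without a bounce, $h=e^{\kappa y}$ with $y=v+\omega-\kappa|g|^2/2$. Then $v$ cancels, and $\Gamma=\exp(\kappa\omega-\kappa^2(m+1)\eta^2/2)$. This case contributes at most $C\kappa^2m\eta^2$.
- With a bounce, $\Gamma=e^{-\kappa v+\kappa^2/2}$. For uniform $x$ a bounce has probability at most $|y|/L$, so this case contributes at most $C\kappa^2/L$.

Since $L\ge T=2^m$, we obtain
$$\mathrm{KL}(O_\alpha\|\tilde O_\alpha)\le C\kappa^2n'\,(m\eta^2+1/T).\tag{4}$$

**Step 2: reduction to a Gaussian shift.** In the modified process the $\sigma_t$ are independent and take each of the values $\pm1$ with probability $1/4$. They are also independent of the refreshes. Condition on the skeleton and on $\sigma$, whose joint law does not depend on $\alpha$.

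Let $y_t$ be the value of $y$ used in round $t$. When $\sigma_t=0$, set $y_t=\langle g,p\rangle+\kappa|g|^2/2$. Let $N_t$ be the velocity in round $t$ obtained from the same Gaussian draws after deleting all pushes, bounce terms and additions to $v$. Then $N$ is a centered Gaussian vector, whose covariance $\Sigma$ does not depend on $\alpha$.

The momentum is updated linearly, so
$$y_t=N_t+\kappa f_t+B_t.$$
Here $f$ is determined by the conditioning, and $B_t$ is the accumulated effect of the earlier bounce terms $-2y_kg/|g|^2$.

By (2), $B_t$ and the positions are functions of the earlier $y_k$ and the uniform position draws, and these functions do not involve $\alpha$. By induction on $t$, all positions can be computed from $N+\kappa f$ and the uniform draws without knowing $\alpha$. Data processing gives
$$\mathrm{KL}(\tilde O_\alpha\|O_0)\le\tfrac12\kappa^2\,\mathbb E\|f\|^2,\qquad\text{where }\|f\|^2=f^\top\Sigma^{-1}f.\tag{5}$$

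The refreshes split the rounds into *epochs*. Define $\psi_k(t)=\eta^2\sum_{i=0}^m\lambda_i^{t-k}$ if $t>k$ lies in the epoch of $k$, and $\psi_k(t)=0$ otherwise. This is the effect on the wind of a unit push in round $k$. Then
$$f_t=\tfrac12|g|^2+\sum_k\sigma_k\psi_k(t)+\varrho_t.\tag{6}$$
The remainder $\varrho_t$ is the sum of the signs $\sigma_k$ of the pushes still stored in $v$, plus $\mathbf 1\{\sigma_t=-1\}\big(\mathbf 1\{t\text{ regular}\}-|g|^2\big)$.

In a regular round, $|\varrho_t|\le(m+1)\eta^2$. In any round, $|\varrho_t|$ is at most $2$ plus the number of consecutive waiting periods without a disturb immediately before it. That number is at least $k$ with probability at most $4^{-mk}$. Hence
$$\mathbb E\varrho_t^2\le(m+1)^2\eta^4+C4^{-m}.\tag{7}$$

**Step 3: dividing the shift among the time scales.** Let $\Sigma_i$ be the covariance of the contribution of $\eta u_i$ to $N$. The contributions are independent, so $\Sigma\succeq\sum_i\Sigma_i$. Write $\|f\|_i^2=f^\top\Sigma_i^{-1}f$. By Cauchy–Schwarz,
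$$\Big\|\sum_if^{(i)}\Big\|^2\le\sum_i\|f^{(i)}\|_i^2.\tag{8}$$
Each $u_i$ is an autoregression restarted in every epoch, so
$$\eta^2\|f\|_i^2=\sum_{t\text{ first in its epoch}}f_t^2+\sum_{\text{other }t}\frac{(f_t-\lambda_if_{t-1})^2}{1-\lambda_i^2}.\tag{9}$$
We treat the three terms of (6) separately.

*The constant.* Assign it to component $m$. The expected number of epochs is at most $1+n'/T$, and $(1-\lambda_m)^2/(1-\lambda_m^2)\le1/T$. Its expected squared norm is therefore at most $(1+2n'/T)/\eta^2$.

*The pushes.* For $1\le i\le m$, let $\chi_i(t)=\lambda_i^{t-k}-\lambda_{i-1}^{t-k}$ for $t>k$ in the epoch of $k$, and $\chi_i(t)=0$ otherwise. Since $\lambda_0=0$,
$$\psi_k=\eta^2\sum_{i=1}^m(m+1-i)\chi_i.$$
For $t>k$ in this epoch, $\chi_i(t)-\lambda_i\chi_i(t-1)=2^{-i}\lambda_{i-1}^{t-k-1}$, with the convention $0^0=1$. By (9),
$$\eta^2\|\chi_i\|_i^2\le\frac{4^{-i}}{(1-\lambda_{i-1}^2)(1-\lambda_i^2)}\le\frac12.$$
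Now (8) gives $\|\psi_k\|^2\le\eta^2m^3$. The signs $\sigma_k$ are centered, and are independent of each other, of $\Sigma$ and of the epochs. Therefore $\mathbb E\|\sum_k\sigma_k\psi_k\|^2\le n'\eta^2m^3$.

*The remainder.* Assign it to component $0$, which is white noise. By (7), its expected squared norm is at most $Cn'(m^2\eta^2+T^{-2}\eta^{-2})$.

With $\eta^2=T^{-1/2}m^{-3/2}$, both (4) and (5) are at most $C\kappa^2m^{3/2}(T+n')/\sqrt T$. Since $n'\le n/m+1$ and $L\ge T$, Pinsker's inequality and the triangle inequality give (3). ∎

**Remark.** The proof is unchanged if, at each full refresh, $x$ is also passed through a fixed kernel that preserves the uniform law. The particle still has law $\nu$ at each round, and the randomness of the kernel joins the uniform position draws.

### 8.4 Proof of Lemma 4

We apply three transformations, in the same way for the parameters $0$ and $\alpha$.

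**Rounding the ratio.** Divide $[0,1]$ into $M$ equal intervals, with $M$ a multiple of $3$. Let $W_\alpha$ be the average of $w_\alpha$ on each interval, and let $\nu_\alpha=(w_\alpha/W_\alpha)\nu$. Make three changes:

- Use $W_\alpha$ in place of $w_\alpha$ in the definition of $h$.
- In waiting periods, let disturb draw $x$ from its marginal under $\nu_\alpha$.
- At each full refresh, redraw $x$ within its interval according to $\nu_\alpha$.

Since $W_\alpha\nu_\alpha=w_\alpha\nu$, the proof of Lemma 1 shows that the particle has stationary laws $\nu_\alpha$ and $W_\alpha\nu_\alpha$. The proof of Lemma 2 also applies. In particular, suppose two consecutive full refreshes of the target chain are $k\in[L,3L]$ rounds apart. Then the particle passes from any interval to any given interval in $[1/3,2/3]$ with probability at least $c/M$.

Compare this process with the original one supplemented by a *uniform* redraw within the interval at full refreshes. As $M\to\infty$, their initial laws and transitions differ by $o(1)$ in total variation, uniformly in the state. The supplemented process satisfies (3), by the remark above. For large $M$, the laws of the clocks, intervals and actions under the two parameters are therefore within $1/8$.

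Let the reward be the midpoint of the current interval. The derivative of $\int xw_\alpha\,dx$ in $\alpha$ is the variance of $x$ under $w_\alpha$, which is at least $e^{-\alpha}/12\ge1/13$. For large $M$, the two values of $J$ differ by at least $\alpha/14$. Fix such an $M$.

**Making the state finite.** Partition the particle space into finitely many cells of positive measure, each lying over one interval, with the same number $M'$ of cells over every interval. After each transition, redraw the particle from $\nu_\alpha$ conditioned on its cell. This preserves both stationary laws, because $W_\alpha$ is constant on cells. The pair (clock, cell) is now a finite MDP with ratio exactly $W_\alpha$.

Refine the partition so that cell diameters tend to zero on every bounded set. Run the processes with and without the cell redraw using the same random draws, from an initial law absolutely continuous with respect to $\nu$. The particle without the redraw has an absolutely continuous law at all times. The maps $F_{\pm1}$, $h$ and the interval index are continuous outside a null set. By induction, the two particles converge to each other in probability at every fixed time, and their intervals agree with probability tending to one.

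For a fine enough partition, the distance $1/8$ thus grows to at most $1/5$. The finitely many passage probabilities between intervals remain at least $c/(2M)$. After a full refresh, the law of the particle depends only on its interval, so the minorization of $K^{3L}$ in Lemma 2 persists with a smaller absolute constant. The argument for the behavior chain is unchanged. Every state has positive stationary mass, so both chains are ergodic.

**Hiding the cell.** Label the cells over each interval by $\mathbb Z_{M'}$. Let $N_0=100(n+1)^2$, and choose a function $\mathrm{key}:\{1,\dots,N_0\}\to\mathbb Z_{M'}$. A state of the final MDP consists of the clock, the interval, an index $i\le N_0$, and the cell label plus $\mathrm{key}(i)$. Each transition updates the clock and cell as before and draws a fresh uniform index.

For every key this is a fully observed finite MDP, with the same ratio, mixing bounds and $J$. The two families consist of these MDPs as the key varies, and $\mathcal W=\{1,W_\alpha\}$.

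The $n+1$ indices are distinct with probability at least $99/100$. Given this event, and for a uniformly random key, the shifted labels are uniform and independent of each other and of the other observations. The two averaged laws are therefore within $1/5+1/100<1/4$. ∎

### 8.5 Proof of Theorem 1

Let $m$ be the largest integer with $C_1m2^m\le\tau_\mu$, and let $L=\lfloor\tau_\pi/(C_1m)\rfloor$. Then $L\ge T$, and $m$ is large enough if $\tau_0$ is. Up to constant factors, $m$, $T$ and $L$ equal $\log\tau_\mu$, $\tau_\mu/m$ and $\tau_\pi/m$. The right side of (3) is therefore at most
$$C\alpha^2\Big(1+\frac{n\log^3\tau_\mu}{\tau_\pi^2\sqrt{\tau_\mu}}\Big).$$
This is at most $1/100$ when $\alpha$ is a small constant times the minimum in the theorem.

By Lemma 4, any test between the two families errs with probability at least $(1-1/4)/2=3/8$ on some member. An estimate with error below $\alpha/28$ identifies the family, which proves the theorem. ∎

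### 8.6 Proof of Lemma 5

We will use the following *blocking fact*. Up to $n$ stretches of the trajectory, separated by at least $b$ steps, have a joint law within $n2^{-\Lambda}$ in total variation of independent stationary stretches. This follows from the Markov property and $\mathrm{TV}(P_\mu^b(s,\cdot),d_\mu)\le2^{-\Lambda}$. Call an event *likely* if it fails with probability at most $Cn^22^{-\Lambda}$.

Write $w_t=w(s_t)$, $q_t=q(s_t)\in[1/5,4/5]$ and $R_t=q_{t+1}/q_t\in[1/4,4]$. The identity $q\tilde w=(1-q)w$ gives $X_t=\rho_tw_t(R_t-1)$. Split this as $X_t=U_t+V_t$, where
$$U_t=\rho_tw_t\log R_t,\qquad V_t=\rho_tw_t(R_t-1-\log R_t).$$
Weighting by $\rho_tw_t$ produces a stationary target transition, so $\mathbb EU_t=0$. Since $R-1-\log R\ge(R-1)^2/8$ on $[1/4,4]$ and $\rho_tw_t\le8$,
$$V_t\ge X_t^2/64.\tag{10}$$

**Step 1: the trace contributes a positive quadratic term.** Extend $X,U,V$ by zero to all integers, and let $G_k=\sum_{t>k}\beta^{t-k}X_t$. Exchanging the order of summation gives
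$$Z=\sum_tX_t+\frac1{64\sqrt b}\sum_{k=0}^{n-1}M_kG_k,\qquad M_k=X_k+2(1-q_{k+1})\delta_k^w.$$
Square the identity $X_k+G_k=G_{k-1}/\beta$ and sum over all integers $k$. As $\beta^{-2}-1\ge2/b$,
$$\sum_kX_kG_k\ge\frac1b\sum_kG_k^2-\frac12\sum_kX_k^2.$$

Both $q_{k+1}$ and $G_k$ depend only on the trajectory from $s_{k+1}$ onward. By (1), the terms $2(1-q_{k+1})\delta_k^wG_k$ are reversed martingale differences, bounded by $16|G_k|$. Hoeffding's exponential supermartingale with parameter $1/(256b)$ shows that, with probability at least $1-e^{-\Lambda}$, their sum is at least $-\frac1{2b}\sum_kG_k^2-256b\Lambda$. Combining these bounds with (10),
$$Z\ge\sum_tU_t+\frac12\sum_tV_t+\frac1{128\,b^{3/2}}\sum_kG_k^2-4\sqrt b\,\Lambda.$$

Let $A_k$ and $Y_k\ge0$ be the sums of $U_t$ and $V_t$ over the window $k\le t<k+b$. Since $X_t=G_{t-1}-G_t+G_{t-1}/b$,
$$A_k+Y_k=G_{k-1}-G_{k+b-1}+\frac1b\sum_{t=k-1}^{k+b-2}G_t.$$
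The triangle inequality in $\ell^2$ gives $\sum_k(A_k+Y_k)^2\le9\sum_kG_k^2$. Every time lies in exactly $b$ windows, so
$$Z\ge\frac14\sum_tV_t+\frac1b\sum_k\Big[A_k+\frac{Y_k}4+\frac{(A_k+Y_k)^2}{1152\sqrt b}\Big]-4\sqrt b\,\Lambda.\tag{11}$$

**Step 2: the window sums are small.** With $l_t=\log q_t$,
$$U_t=\delta_t^wl_{t+1}-(\rho_t-1)w_tl_t+(w_{t+1}l_{t+1}-w_tl_t).$$
The first term is a bounded reversed martingale difference, the second is a bounded forward martingale difference, and the third telescopes. Azuma's inequality gives $\Pr(|A_k|>B)\le4e^{-\Lambda}$ for a suitable $B=C\sqrt{b\Lambda}\ge\sqrt b$. It is thus likely that $|A_k|\le B$ for all $k$.

On this event, the bracket in (11) is at least $A_k+\theta A_k^2$, where $\theta=1/(5000B)$. Indeed, if $Y_k\ge|A_k|/2$ then $Y_k/4\ge A_k^2/(8B)$, and otherwise $(A_k+Y_k)^2\ge A_k^2/4$.

**Step 3: the quadratic term absorbs the fluctuations.** Let $\bar A_k=A_k\mathbf 1\{|A_k|\le B\}$. Since $\mathbb EA_k=0$ and $|A_k|\le Cb$, we have $|\mathbb E\bar A_k|\le Cbe^{-\Lambda}\le1/n$. The inequality $e^{-x-x^2}\le1-x$ for $|x|\le1/2$ gives
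$$\mathbb E\exp(-\theta\bar A_k-\theta^2\bar A_k^2)\le1+1/n.$$

Divide the windows into $2b$ classes according to $k$ modulo $2b$, and apply the blocking fact and Markov's inequality within each class. It is likely that in every class the sum of $\bar A_k+\theta\bar A_k^2$ is at least $-(\Lambda+1)/\theta$.

The middle term of (11) is then at least $-2(\Lambda+1)/\theta\ge-C\sqrt b\,\Lambda^{3/2}$. Applying (10) to the first term completes the proof. ∎

### 8.7 Proof of Theorem 2

Let $\epsilon_n=\tau_\pi\tau_\mu^{1/4}\Lambda/\sqrt n$. The left side of the theorem is bounded by a constant, so we may assume $\epsilon_n\le1$. Since $\tau_\mu\le\tau_\pi^2$, this implies $b\le n$.

Fix $\tilde w\in\mathcal W$ and consider the pair $(\rho_d,\tilde w)$. Let $\Delta(\tilde w)=\|\tilde w/\mathbb E_{d_\mu}\tilde w-\rho_d\|_{L^1(d_\mu)}$.

**A wrong candidate produces a signal.** Let $\mathbb E_\pi$ refer to the stationary target chain, and put $\bar q=\mathbb E_\pi q$. The signed measure $(q-\bar q)d_\pi$ has mass zero, so $P_\pi^{\tau_\pi}$ at least halves its total variation. Equivalently,
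$$\mathbb E_\pi\big|\mathbb E_\pi[q(s_0)-\bar q\mid s_{\tau_\pi}]\big|\le\tfrac12\mathbb E_\pi|q-\bar q|.$$
By Jensen's inequality and the triangle inequality,
$$\tfrac12\mathbb E_\pi|q-\bar q|\le\mathbb E_\pi|q(s_{\tau_\pi})-q(s_0)|\le\tau_\pi\,\mathbb E_\pi|q(s_1)-q(s_0)|\le\tau_\pi\,\mathbb E|X_0|.$$

The function $\tilde w/\rho_d=1/q-1$ is $25$-Lipschitz in $q$. Its $L^1(d_\pi)$ distance from its own mean is therefore at most $50\,\mathbb E_\pi|q-\bar q|$. That mean is $\mathbb E_{d_\mu}\tilde w\ge1/2$, so
$$\Delta(\tilde w)\le200\,\tau_\pi\,\mathbb E|X_0|.\tag{12}$$

Split the times into classes modulo $2b$. The $|X_t|$ are bounded, so the blocking fact and the multiplicative Chernoff bound make it likely that
$$\sum_t|X_t|\ge\tfrac n2\,\mathbb E|X_0|-Cb\Lambda.\tag{13}$$
In the same way, Hoeffding's inequality makes it likely that the averages of $\tilde w(s_t)$ and $\tilde w(s_t)\rho_tr_t$ are within $C\sqrt{b\Lambda/n}\le C\epsilon_n$ of their means. For large $C_0$, these events and that of Lemma 5 hold for all $\tilde w\in\mathcal W$ with probability at least $1-\zeta$.

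**The selected candidate.** By Lemma 5, $\min_{\tilde w}Z(\rho_d,\tilde w)\ge-C\sqrt b\,\Lambda^{3/2}$. The selection rule gives the same lower bound for $Z(\hat w,\rho_d)$. By antisymmetry, $Z(\rho_d,\hat w)\le C\sqrt b\,\Lambda^{3/2}$.

Applying Lemma 5 to the pair $(\rho_d,\hat w)$ now gives
$$\sum_tX_t^2\le C\sqrt b\,\Lambda^{3/2}=C\sqrt{\tau_\mu}\,\Lambda^2.$$
By Cauchy–Schwarz, (12) and (13),
$$\Delta(\hat w)\le C\tau_\pi\Big(\frac{\tau_\mu^{1/4}\Lambda}{\sqrt n}+\frac{\tau_\mu\Lambda^2}{n}\Big)\le C(\epsilon_n+\epsilon_n^2)\le C\epsilon_n,$$
where the middle inequality uses $\sqrt{\tau_\mu}\le\tau_\pi$.

Finally, the average of $\hat w(s_t)$ is at least $1/2$. Hence $\hat J$ is within $C\epsilon_n$ of the mean reward of $\pi$ under the distribution $\hat w\,d_\mu/\mathbb E_{d_\mu}\hat w$, and that mean is within $\Delta(\hat w)$ of $J$. ∎
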